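# Which Numbers Can a Derivation Graph Carry?

Claude

*Autonomous unpublished manuscript*

## Abstract

A derivation graph joins two causal expressions when a rule of the do-calculus proves them equal, so every causal model writes one number on each connected component. We ask which collections of numbers arise when the causal diagram is given but the state spaces are not. For one value of one outcome variable, all of them do: arbitrary numbers in $(0,1)$, one per component, are realized exactly by a single positive finite model. For the whole distribution of that variable, the realizable labellings form an explicit log-linear family, with no inequality constraint. For an outcome made of several variables, we give a necessary and sufficient graphical criterion for the do-calculus to be the only constraint. Finally, we apply these results to the compatibility of reported probabilities and to Simpson-type reversals.

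## 1. Introduction

A study often reports the probability of one outcome in one subpopulation under one treatment, that is, the value of an *expression* $P(\mathbf y\mid \mathrm{do}(\mathbf x),\mathbf w)$. The do-calculus (Pearl, 2009) proves some of these values equal. Yvernes et al. (2026) organize the equalities into a *derivation graph* and show that its components have diameter at most four. Their results describe what happens inside a component. We study what relates different components: does the diagram force any other identity, or any inequality, among their values?

This question first concerns completeness. The do-calculus is complete for identification from the observational distribution (Shpitser & Pearl, 2006), but not from arbitrary marginals (Kivva et al., 2026). Recent work also studies how to verify a given formula (Freni et al., 2026; Tikka, 2026). The closest statement we know is Theorem A of Yvernes et al. (2026). Its proof takes two expressions that are one invalid rule apart and builds a model in which they differ. We prescribe the exact values of all components in one model, even when there are exponentially many.

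It also concerns testability. Causal diagrams impose inequalities and polynomial identities on interventional distributions, and Kang & Tian (2006, 2007) derive families of both. Evans (2018) determines the equality constraints on a discrete observational distribution. Deciding which diagrams impose inequalities on it is a separate and difficult problem (Khanna et al., 2023). For the expressions that share an outcome variable, we determine the feasible set exactly.

**Example 1.** In the Napkin graph
$$W\to Z\to X\to Y,\qquad W\leftrightarrow X,\qquad W\leftrightarrow Y,$$
fix values $w,z,x,y$. The 27 expressions with outcome $y$ fall into 13 components. As the model varies, their values fill the whole cube $(0,1)^{13}$. By contrast, in $A\to Y_1\leftrightarrow Y_2\leftarrow B$ with $\mathbf y=(y_1,y_2)$, a union bound gives
$$P(\mathbf y\mid \mathrm{do}(a,b))\ge P(\mathbf y\mid \mathrm{do}(a))+P(\mathbf y\mid \mathrm{do}(b))-1,$$
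although these three expressions lie in different components.

We make the following contributions.

- For a single outcome value, in every diagram, the do-calculus is the only constraint (Theorem 2). For the distribution of the outcome, we characterize all constraints (Theorem 3).
- We give a graphical characterization of the sets of outcome variables for which the do-calculus is the only constraint (Theorem 4).
- On the entire derivation graph, the do-calculus and the chain rule are the only constraints, up to a rescaling that makes the values rare (Theorem 1).

Section 2 fixes notation. Section 3 treats the entire derivation graph, and Section 4 a fixed outcome. Section 5 gives applications and Section 6 concludes. Proofs are in the Supplementary Materials.

## 2. Preliminaries

Capital letters are variables, lowercase letters are values, and bold letters are sets.

**Graphs.** Let $\mathcal G$ be an acyclic directed mixed graph on $\mathcal V$. We write $\mathcal G[\mathbf S]$ for an induced subgraph and $\mathcal G-\mathbf X$ for $\mathcal G[\mathcal V\setminus\mathbf X]$. The set $\mathrm{Anc}(\mathbf A,\mathcal G)$ of ancestors includes $\mathbf A$. The ends of a bidirected edge are *siblings*, and a *clique* is a nonempty set of pairwise siblings. The graph $\mathcal G_{\overline{\mathbf X}\underline{\mathbf Z}}$ omits the edges with an arrowhead in $\mathbf X$ or a tail in $\mathbf Z$.

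**Structural Causal Models.** Each variable $V$ has a finite nonempty set $N_V$ of *named* values, which are those that expressions may mention. A *model* is a structural causal model with finitely many independent exogenous variables such that:

- each $V$ takes values in some finite set $\Omega_V\supseteq N_V$;
- each $V$ is a function of its parents and of some exogenous variables $\mathbf U_V$, and two variables that share an exogenous variable are siblings;
- all interventional distributions are strictly positive.

The sets $\Omega_V$ are part of the model, so *the named values need not exhaust the state spaces*. Integrating out private noise gives kernels $f_V$, and
$$P(\mathbf a\mid \mathrm{do}(\mathbf x))=\mathbb E_{\mathbf U}\sum_{\mathbf v\setminus(\mathbf a,\mathbf x)}\ \prod_{V\notin\mathbf X}f_V(v\mid \mathrm{pa}_V,\mathbf U_V).\tag{1}$$
Conversely, any positive kernels define a model.

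**Do-Calculus and Derivation Graphs.** The three rules of the do-calculus hold in every model (Pearl, 2009). We apply two of them explicitly.

- $\mathcal R_2$ exchanges $\mathbf z$ and $\mathrm{do}(\mathbf z)$ in $P(\mathbf y\mid \mathrm{do}(\mathbf x),\mathbf z,\mathbf w)$ if $\mathbf X\cup\mathbf W$ d-separates $\mathbf Y$ from $\mathbf Z$ in $\mathcal G_{\overline{\mathbf X}\underline{\mathbf Z}}$.
- $\mathcal R_3$ deletes $\mathrm{do}(\mathbf z)$ from $P(\mathbf y\mid \mathrm{do}(\mathbf x,\mathbf z),\mathbf w)$ if the same separation holds in $\mathcal G_{\overline{\mathbf X}\,\overline{\mathbf Z'}}$, where $\mathbf Z'=\mathbf Z\setminus\mathrm{Anc}(\mathbf W,\mathcal G_{\overline{\mathbf X}})$.

The vertices of the derivation graph are the expressions with named values, and its edges are the valid applications of the three rules. With one named value per variable, it is the graph of Yvernes et al. (2026). Expressions in the same component are *equivalent*. A *context* for $\mathbf Y$ is a pair $c=(\mathrm{do}(\mathbf x),\mathbf w)$ of named assignments to disjoint subsets of $\mathcal V\setminus\mathbf Y$.

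## 3. Labelled Derivation Graphs and Prime Expressions

**Definition 1.** A *labelling* assigns positive numbers to a set of expressions. It is *consistent* if equivalent expressions receive the same number. It is *realizable* if some model gives each of these expressions its label.

To compare different components, we break expressions into factors.

**Definition 2.** The *support* of $P(\mathbf a\mid \mathrm{do}(\mathbf x))$ is $\mathbf S=\mathrm{Anc}(\mathbf A,\mathcal G-\mathbf X)$. Its *links* are the edges of $\mathcal G[\mathbf S]$ other than the directed edges leaving a vertex of $\mathbf A$. The expression is *prime* if its links connect $\mathbf S$ and $\mathbf X=\mathrm{Pa}(\mathbf S)\setminus\mathbf S$.

**Lemma 1.** *Let $\mathbf S_1,\dots,\mathbf S_k$ be the components of the support under links. Put $\mathbf A_i=\mathbf A\cap\mathbf S_i$ and $\mathbf B_i=\mathrm{Pa}(\mathbf S_i)\setminus\mathbf S_i$. Then $\mathbf B_i\subseteq\mathbf A\cup\mathbf X$, and every model satisfies*
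$$P(\mathbf a\mid \mathrm{do}(\mathbf x))=\prod_i P(\mathbf a_i\mid \mathrm{do}(\mathbf b_i)),$$
*where each factor is prime, with support $\mathbf S_i$.*

The *signature* $\sigma(c)$ of a context for $\mathbf Y$ is the set of prime factors of $P(\mathbf y,\mathbf w\mid \mathrm{do}(\mathbf x))$ in which a variable of $\mathbf Y$ appears, on either side of the bar. We leave the value of $\mathbf Y$ blank in such a factor $\kappa$, and write $\kappa(\mathbf y)$ when it is filled in.

**Lemma 2.** *Let $\mathbf T$ be the union of the supports in $\sigma(c)$. Put $\mathbf B=\mathrm{Pa}(\mathbf T)\setminus\mathbf T$ and $\mathbf W'=\mathbf W\cap\mathbf T$. Then $P(\mathbf y\mid c)$ is equivalent to its reduced form $P(\mathbf y\mid \mathrm{do}(\mathbf b),\mathbf w')$. In particular, contexts with the same signature give equivalent expressions.*

These two lemmas are tools close to known results. The first regroups the c-component factorization of Tian & Pearl (2002). The second is related to the first step of the IDC algorithm (Shpitser & Pearl, 2006) and to the normal form of Yvernes et al. (2026). The main point of this section is that the primes can be varied independently, which gives the following result.

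**Theorem 1.** *For a labelling $\ell$ of the entire derivation graph, the following are equivalent.*

1. *It is consistent and satisfies the chain rule $\ell(\mathbf y,\mathbf z\mid c)=\ell(\mathbf y\mid c,\mathbf z)\,\ell(\mathbf z\mid c)$.*
2. *For all sufficiently small $\delta>0$, the labelling $\delta^{|\mathbf Y|}\ell(\mathbf y\mid c)$ is realizable.*

Thus no inequality constraint survives when the named values become rare. There are no hidden identities either. If a polynomial in the expressions vanishes in all models and $\ell$ satisfies the first condition, then the polynomial vanishes at $\delta^{|\mathbf Y|}\ell$ for all small $\delta$, and hence at $\ell$.

## 4. Realizable Labellings for a Fixed Outcome

We now fix the outcome and prescribe its probabilities without rescaling.

**Definition 3.** Let $\mathbf Y$ have the single named value $\mathbf y$. We call $\mathbf Y$ *free* if every consistent labelling of the expressions $P(\mathbf y\mid c)$ by numbers in $(0,1)$ is realizable.

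### 4.1. One Value of One Variable

**Theorem 2.** *In every acyclic directed mixed graph, every single variable is free.*

In other words, the values of $P(y\mid\cdot)$ on all other components place no restriction on its value on a given component. The variables other than $Y$ may have any number of named values, so the theorem also covers contrasts between treatment levels and between strata.

### 4.2. The Distribution of One Variable

For a single variable $Y$, a signature contains exactly one prime with $Y$ to the left of the bar. We call it the *head* $h(c)$. The other primes, in which $Y$ is intervened on, are *branches*.

**Theorem 3.** *For each context $c$, let $\ell(\cdot\mid c)$ be a positive probability distribution on $N_Y$. This labelling is realizable if and only if there are positive functions $\lambda_\kappa$ on $N_Y$, one for each head and each branch, such that for every $c$*
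$$\ell(y\mid c)\ \propto\ \prod_{\kappa\in\sigma(c)}\lambda_\kappa(y).\tag{2}$$

The realizable log-odds therefore form a linear space. If $Y$ is childless there are no branches, and arbitrary positive distributions can be placed on the components. Making just one $\lambda_\kappa$ nonconstant also gives the converse of Lemma 2: *the components with outcome $y$ correspond bijectively to the signatures.*

**Example 2.** In the Napkin graph, the heads and the sizes of their components are as follows.

| Head | Size |
|---|---|
| $P(y\mid \mathrm{do}(x))$ | 9 |
| $P(y\mid \mathrm{do}(z))$, $P(y,w\mid \mathrm{do}(x))$ | 3 each |
| $P(y,w\mid \mathrm{do}(z))$, $P(y,x,w\mid \mathrm{do}(z))$ | 2 each |
| $P(y)$, $P(y,w)$, $P(y,z)$, $P(y,x)$, $P(y,x,w)$, $P(y,x,z)$, $P(y\mid \mathrm{do}(w))$, $P(y,z\mid \mathrm{do}(x))$ | 1 each |

Since $Y$ is childless, the cube of Example 1 is already filled by models in which $Y$ is binary.

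**Example 3.** In $W_1\leftarrow Y\to W_2$, equation (2) is the naive Bayes identity $\ell(y\mid w_1,w_2)\,\ell(y)\propto\ell(y\mid w_1)\,\ell(y\mid w_2)$. It ties the four components together when $Y$ is binary. By Theorem 2, it says nothing about a single value $y$ when the event $Y\ne y$ may consist of several states.

### 4.3. A Graphical Criterion for Several Variables

Call the vertices of $\mathcal V\setminus\mathbf Y$ *outside* vertices. For an outside vertex $Z$, let $\mathbf A_Z=\mathrm{Anc}(Z,\mathcal G[\mathbf Y\cup\{Z\}])$. Let $\mathbf D_Z$ consist of $Z$ and the vertices joined to it by a bidirected path inside $\mathbf A_Z$.

**Definition 4.** A *hub* of $\mathbf Y$ is a clique $\mathbf K\subseteq\mathbf Y$ such that:

- **(H1)** every outside parent of $\mathbf Y$ is a parent of every member of $\mathbf K$;
- **(H2)** for every outside child or sibling $Z$ of $\mathbf Y$, either $\mathbf K$ meets $\mathbf A_Z$, or every member of $\mathbf K$ has a sibling in $\mathbf D_Z$.

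**Theorem 4.** *A set $\mathbf Y$ is free if and only if it has a hub.*

A single variable is its own hub. In a DAG, a hub is one member of $\mathbf Y$ that is a child of every outside parent and reaches every outside child by a directed path through $\mathbf Y$.

**Example 4.** In $A\to Y_1\leftrightarrow Y_2\to Z$, condition (H1) forces $\mathbf K=\{Y_1\}$. Since $\mathbf D_Z=\{Z\}$, condition (H2) fails and $\{Y_1,Y_2\}$ is not free. Adding $Y_2\leftrightarrow Z$ puts $Y_2$ in $\mathbf D_Z$ and makes the pair free. Yet the expressions with outcome $(y_1,y_2)$ form the same four components in both diagrams.

The models built for Theorems 1–3 have one latent variable per bidirected edge. Those built for Theorem 4 also have one shared by the whole hub.

## 5. Application: Reading Reported Probabilities Against a Diagram

### 5.1. Compatibility and Extrapolation

With fixed domains and a richer language, satisfiability in a given causal graph is intractable (Bläser et al., 2025). For reports on one outcome value, it reduces to comparing signatures, each of which is computed in linear time.

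**Corollary 1.** *Statements $P(y\mid c_i)=p_i$ with $p_i\in(0,1)$ hold in a common model if and only if $\sigma(c_i)=\sigma(c_j)$ implies $p_i=p_j$. In that case, if $\sigma(c)$ is none of the $\sigma(c_i)$, the values of $P(y\mid c)$ in these models fill $(0,1)$. On the other hand, deciding whether a set of variables is free is NP-complete.*

### 5.2. Simpson-Type Reversals

Aggregation can reverse statistical conclusions (Haunsperger & Saari, 1991), and Pearl (2014) exhibits a diagram in which successive covariates cause successive reversals. Theorem 2 gives the complete list for every diagram: any ranking of the components occurs.

Extreme labels do require rare values. For instance, $P(y)=\varepsilon$ and $P(y\mid w)=1-\varepsilon$ force $P(w)\le\varepsilon/(1-\varepsilon)$. For a childless outcome, rankings do not.

**Corollary 2.** *Let $Y$ be childless. For each $V\ne Y$, prescribe positive probabilities for its named values, with sum less than one. Every ranking of the components with outcome $y$, ties allowed, is realized by models in which $Y$ is binary and the marginal probabilities of these named values are arbitrarily close to the prescribed ones.*

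## 6. Conclusion and Perspectives

For one outcome value, the components of the derivation graph are exactly the degrees of freedom left by the diagram. Prescribing the whole distribution of the outcome adds only the log-linear relations (2). For several outcome variables, further constraints appear precisely when there is no hub.

These results depend on allowing unnamed values. When the named values exhaust the state spaces, the law of total probability adds constraints, and we do not characterize that case. Our models may also have very large state spaces. It remains open how many states, and how much rarity, a given labelling requires.

---

# Supplementary Materials

## A. Proofs of the Results of Section 3

### A.1. Factorization and Reduction

**Proof of Lemma 1.** In (1), the variables outside $\mathbf S\cup\mathbf X$ have no child in $\mathbf S$, so they sum out in reverse topological order. Each remaining summed variable, and each exogenous variable, occurs in the kernels of at most one $\mathbf S_i$. Hence (1) splits into one factor per component.

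A vertex of $\mathbf B_i$ lies in $\mathbf A\cup\mathbf X$, since otherwise it would be linked to $\mathbf S_i$. Each vertex of $\mathbf S_i$ has a directed path to $\mathbf A$ inside $\mathbf S$. Stopped at its first vertex in $\mathbf A$, this path consists of links. So $\mathbf A_i\neq\emptyset$, and $P(\mathbf a_i\mid \mathrm{do}(\mathbf b_i))$ has support $\mathbf S_i$, is prime, and equals the $i$-th factor. ∎

**Proof of Lemma 2.** Let $\mathbf S$ be the support of $P(\mathbf y,\mathbf w\mid \mathrm{do}(\mathbf x))$ and put $\mathbf Z=\mathbf W\setminus\mathbf T$. The set $\mathbf T$ is the union of the components of $\mathbf S$ that contain a member or a child of $\mathbf Y$. By Lemma 1, $\mathbf B\subseteq\mathbf X\cup\mathbf Z$.

Suppose a path from $\mathbf Y$ to $\mathbf Z$ in $\mathcal G_{\overline{\mathbf X}\underline{\mathbf Z}}$ is active given $\mathbf X\cup\mathbf W'$. It avoids $\mathbf X$, and its vertices are ancestors of $\mathbf Y\cup\mathbf W$ in that graph, so it lies in $\mathbf S$. None of its edges has a tail in $\mathbf Z$ or in $\mathbf W'$. Each of them is thus a link or a directed edge out of a member of $\mathbf Y$, and the path cannot leave $\mathbf T$. This is a contradiction, so $\mathcal R_2$ gives $P(\mathbf y\mid \mathrm{do}(\mathbf x,\mathbf z),\mathbf w')$.

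Put $\mathbf R=(\mathbf X\cup\mathbf Z)\setminus\mathbf B$. In $\mathcal G_{\overline{\mathbf B}}$, the set $\mathbf T\cup\mathbf B$ contains its ancestors and is disjoint from $\mathbf R$. The condition for deleting $\mathrm{do}(\mathbf r)$ by $\mathcal R_3$ is therefore a separation in $\mathcal G_{\overline{\mathbf B}\,\overline{\mathbf R}}$. There, an active path from $\mathbf R$ to $\mathbf Y$ would follow directed edges until it reached $\mathbf Y$ or a collider ancestral to $\mathbf B\cup\mathbf W'$. Either case makes a vertex of $\mathbf R$ an ancestor of $\mathbf T\cup\mathbf B$. So $\mathcal R_3$ applies and gives the reduced form, whose variables and values can all be read from $\sigma(c)$. ∎

### A.2. Weighted Models

We first work in a limit where some values are infinitely rare. Using rare outcomes to escape inequality constraints is the idea behind the detection loophole (Pearle, 1970).

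A *weighted model* has finite latent variables, shared as in a model, and a partition of each $\Omega_V$ into *ordinary* and *rare* values. Its weights $f_V\ge0$ sum to one over the ordinary values of $V$. Define $q(\mathbf a\mid \mathrm{do}(\mathbf x))$ by (1), with the sum restricted to ordinary values. The proof of Lemma 1 applies to $q$ unchanged. A *family* of models or weighted models has fixed state spaces, and its weights and latent laws depend continuously on a parameter in a compact set.

**Lemma A.** *A family of weighted models yields, for each $\delta>0$, a family of models satisfying*
$$P^\delta(\mathbf a\mid \mathrm{do}(\mathbf x))=\delta^{r}\big(q(\mathbf a\mid \mathrm{do}(\mathbf x))+O(\delta)\big)$$
*uniformly as $\delta\to0$, where $r$ is the number of rare values in $\mathbf a$.*

**Proof.** Take $f_V^\delta$ proportional to $f_V+\delta$ at ordinary values and to $\delta(f_V+\delta)$ at rare values. The normalizing constants are $1+O(\delta)$. A term of (1) in which a summed variable is rare carries an extra factor $\delta$. ∎

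The following standard fact turns approximations into exact realizations.

**Lemma B.** *Let $\mathcal B$ be the closed ball of radius $r$ around $z_0$ in a finite-dimensional normed space $\mathcal L$. If $\Phi:\mathcal B\to\mathcal L$ is continuous and $\|\Phi(z)-z\|\le r$ on $\mathcal B$, then $z_0\in\Phi(\mathcal B)$.*

**Proof.** Apply Brouwer's fixed point theorem to $z\mapsto z_0+z-\Phi(z)$. ∎

A *rare model* is a weighted model whose rare values are exactly the named ones, with one uniform latent variable per bidirected edge and with $q>0$ on named values. In the *product* $\mathcal M'\otimes\mathcal M''$ of two rare models, ordinary values and latent variables are pairs, a named value $v$ is read as $(v,v)$, and weights are multiplied. Then $q=q'q''$ on named values.

### A.3. Independence of the Primes

The next lemma is analogous to the independence of connected subgraph densities (Erdős et al., 1979). Its proof uses parities, as do the constructions of Shpitser & Pearl (2006), to perturb a uniform distribution, as in Evans (2018).

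**Lemma C.** *Let $\Pi$ be a set of primes and let $\Lambda\subset(0,\infty)^\Pi$ be compact. There is a family of rare models $(\mathcal M_\lambda)_{\lambda\in\Lambda}$ with $q_\lambda(\kappa)=\lambda_\kappa$ for all $\kappa\in\Pi$. If $V$ lies in the support of no member of $\Pi$, then $f_V\equiv1$.*

**Proof.** *First step: one prime.* Let $\kappa=P(\mathbf a\mid \mathrm{do}(\mathbf b))$ have support $\mathbf S$, and put $\mathbf F=\mathbf S\setminus\mathbf A$. Attach a sign $s_e\in\{\pm1\}$ to each link. The sign of a bidirected link is its latent variable. An ordinary value of $V\in\mathbf F$ is the vector of signs of the links directed out of $V$, and there is at least one such link. All other variables have a single ordinary value, and all other latent variables are constant.

Say that a variable of $\mathbf F$ *agrees* if its value is ordinary, and that a variable of $\mathbf A\cup\mathbf B$ agrees if it has the value given in $\kappa$. For $V\in\mathbf S$, let $\chi_V=\prod_{e\ni V}s_e$ if $V$ and all its parents agree, and $\chi_V=0$ otherwise. Set
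$$f_V=\gamma_V\,(1+\theta_V\chi_V),$$
where $\gamma_V$ is the uniform probability at ordinary values and is $1$ at named values. Take $\theta_V=\theta\in(-1,1)$ at one vertex of $\mathbf S$ and $\theta_V=1$ at the others. For $V\notin\mathbf S$, set $f_V\equiv1$. These weights are normalized: for $V\in\mathbf F$, summing over its own signs cancels $\chi_V$, and for $V\in\mathbf A$, $\chi_V$ vanishes at the ordinary value.

Consider any named assignments $\mathbf a',\mathbf x'$. In the sum defining $q(\mathbf a'\mid \mathrm{do}(\mathbf x'))$, the same variables agree in every term. Let $\mathbf S'$ be the set of $V\in\mathbf S\setminus\mathbf X'$ that agree together with all their parents. Then, with independent uniform signs,
$$q(\mathbf a'\mid \mathrm{do}(\mathbf x'))=\mathbb E\prod_{V\in\mathbf S'}\Big(1+\theta_V\prod_{e\ni V}s_e\Big).$$
On expanding, a subset of $\mathbf S'$ contributes only if no link has exactly one end in it. Since the links connect $\mathbf S$, such a subset is $\emptyset$ or $\mathbf S$. So $q=1+\theta$ if $\mathbf S'=\mathbf S$, and $q=1$ otherwise. In particular, $q(\kappa)=1+\theta$.

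Suppose that $\mathbf S'=\mathbf S$ for a prime $\kappa'=P(\mathbf a'\mid \mathrm{do}(\mathbf x'))$. Then $\mathbf A\subseteq\mathbf A'$, the set $\mathbf F$ is unassigned, and the support of $\kappa'$ contains $\mathbf S$. If the two supports are equal, then $\mathbf A'=\mathbf A$ and $\mathbf X'=\mathbf B$ with the same values, so $\kappa'=\kappa$. Hence $q(\kappa')=1$ for every other prime whose support has at most $|\mathbf S|$ vertices.

*Second step: all of $\Pi$.* Start from the model with all weights equal to one, and treat the primes by nondecreasing size of support. At $\kappa$, let $t$ be the ratio of $\lambda_\kappa$ to the current value of $q(\kappa)$. It is positive and continuous on $\Lambda$, so some integer $m$ satisfies $t^{1/m}<2$ throughout $\Lambda$. Multiply the current model by $m$ copies of the model above, with $\theta=t^{1/m}-1$. This sets $q(\kappa)=\lambda_\kappa$ and leaves the earlier primes unchanged. ∎

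**Proof of Theorem 1.** Rescaling by $\delta^{|\mathbf Y|}$ preserves consistency and the chain rule, so the second condition implies the first.

Conversely, apply Lemma C to all primes, with $z=\log\lambda$ in the unit ball around $(\log\ell(\kappa))_\kappa$. Write $\mathbf A_\kappa$ for the outcome set of $\kappa$. By Lemma A, the map $z\mapsto\big(\log(\delta^{-|\mathbf A_\kappa|}P^\delta(\kappa))\big)_\kappa$ tends uniformly to the identity. For every small $\delta$, Lemma B then gives a model that matches $\delta^{|\mathbf Y|}\ell$ on all primes.

It remains to show that a labelling satisfying the first condition is determined by its values on primes. By the chain rule, it suffices to treat $\ell(\mathbf a\mid \mathrm{do}(\mathbf x))$. We use induction on $|\mathbf A|$, with the value $1$ for $\mathbf A=\emptyset$. Write $\mathbf a=(y,\mathbf w)$, where $Y$ comes last in a topological order of $\mathbf A$. Then $Y$ has no child in the support, so the signature of $(\mathrm{do}(\mathbf x),\mathbf w)$ is a single prime $P(y,\mathbf w'\mid \mathrm{do}(\mathbf b))$. Lemma 2 and the chain rule give
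$$\ell(\mathbf a\mid \mathrm{do}(\mathbf x))=\ell(\mathbf w\mid \mathrm{do}(\mathbf x))\,\frac{\ell(y,\mathbf w'\mid \mathrm{do}(\mathbf b))}{\ell(\mathbf w'\mid \mathrm{do}(\mathbf b))},$$
which completes the induction. ∎

## B. Proofs of the Results of Section 4

### B.1. Letting the Outcome Recognize Its Head

Suppose $Y$ is childless. In a rare model, normalizing the terms of $q(\mathbf w\mid \mathrm{do}(\mathbf x))$ defines a law $\mathbb P_c$ on the latent variables and on $\mathcal V\setminus\{Y\}$. In a product of rare models, the factors are independent under $\mathbb P_c$. The *inputs* of $Y$ are its parents and its latent variables.

**Lemma D.** *Let $Y$ be childless and $\varepsilon>0$. There are a rare model $\mathcal M_\circ$ and a head-valued function $d$ of the inputs of $Y$ such that $\mathbb P_c(d\ne h(c))\le\varepsilon$ for every context $c$.*

**Proof.** Fix $y\in N_Y$. By Lemma C, choose a rare model in which the numbers $t_h=q(h(y))$ are distinct and all primes not involving $Y$ have value one. By Lemma 1,
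$$\mathbb E_c\,[f_Y(y\mid\text{inputs})]=\frac{q(y,\mathbf w\mid \mathrm{do}(\mathbf x))}{q(\mathbf w\mid \mathrm{do}(\mathbf x))}=t_{h(c)}.$$
Let $\mathcal M_\circ$ be the product of $n$ copies of this model. Average $f_Y(y\mid\text{inputs})$ over the copies, and let $d$ be a head whose $t_h$ is nearest to the average. There are finitely many contexts, so the law of large numbers gives the claim for large $n$. ∎

Now let $Y$ be arbitrary, and let $p_\lambda(y\mid c)$ denote the distribution defined by (2).

**Lemma E.** *Let $\lambda$ range over a compact set of positive parameters and let $\eta>0$. There is a family of models with $\Omega_Y=N_Y$ such that $|P_\lambda(y\mid c)-p_\lambda(y\mid c)|\le\eta$ for all $\lambda$, $y$ and $c$.*

**Proof.** Lemma C gives rare models $\mathcal M_\lambda$ with $q_\lambda(\kappa(y))=\lambda_\kappa(y)$ for all branches $\kappa$, and with $f_Y\equiv1$. For each head $h$, define a distribution on $N_Y$ by
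$$\mu_h(y)\propto\lambda_h(y)/q_\lambda(h(y)).$$
By compactness, these probabilities are bounded away from zero.

Deleting the directed edges out of $Y$ changes neither the support of $P(y,\mathbf w\mid \mathrm{do}(\mathbf x))$, nor its links, nor its head. Take $\mathcal M_\circ$ and $d$ from Lemma D applied to $\mathcal G_{\underline Y}$.

Give the variables other than $Y$ their weights in $\mathcal M_\circ\otimes\mathcal M_\lambda$. Give $Y$ the state space $N_Y$, declare all its values ordinary, and give it the weights $\mu_d(y)$. The factor $\mathcal M_\circ$ does not read $Y$, and $d$ reads only that factor. Hence
$$q(y,\mathbf w\mid \mathrm{do}(\mathbf x))=q_\circ(\mathbf w\mid \mathrm{do}(\mathbf x))\;\mathbb E_c[\mu_d(y)]\;q_\lambda(y,\mathbf w\mid \mathrm{do}(\mathbf x)).\tag{3}$$
Here $\mathbb E_c[\mu_d(y)]=(1+O(\varepsilon))\,\mu_{h(c)}(y)$, uniformly. By Lemma 1, as a function of $y$, (3) is therefore proportional to $(1+O(\varepsilon))\prod_{\kappa\in\sigma(c)}\lambda_\kappa(y)$. Choose $\varepsilon$ small, and then $\delta$ small in Lemma A. ∎

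### B.2. One Outcome Variable

**Proof of Theorem 2.** Let $\Sigma$ be the set of signatures. By Lemma 2, a consistent labelling is a function $(p_s)_{s\in\Sigma}$ of the signature. Enlarge $N_Y$ to $\{y\}\sqcup\Sigma$, which changes neither the contexts nor the signatures.

Fix $L>1$ and set $\lambda_\kappa(y)=1$ for all $\kappa$. For $s\in\Sigma$, set $\lambda_\kappa(s)=L$ if $\kappa\in s$ and $\lambda_\kappa(s)=L^{-1}$ otherwise. When $\kappa$ is a head, multiply $\lambda_\kappa(s)$ further by $L^{-|s|}(1-p_s)/p_s$. Every signature has exactly one head, so
$$p_\lambda(y\mid c)=\Big(1+\sum_{s\in\Sigma}\frac{1-p_s}{p_s}\,L^{-|s\,\triangle\,\sigma(c)|}\Big)^{-1}.\tag{4}$$

Let $\mathcal L$ be the linear space of real functions on the components with outcome $y$. Let $p$ range over a closed ball of $\mathcal L$ around the target, small enough that all values stay in $(0,1)$. As $L\to\infty$, (4) tends to $p_{\sigma(c)}$ uniformly on this ball. Lemma E then gives a family of models, indexed by $p$, whose labellings are uniformly as close to $p$ as we wish. These labellings lie in $\mathcal L$ by soundness of the do-calculus. By Lemma B, one of them is the target. ∎

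**Proof of Theorem 3.** Necessity follows from Lemma 1, with $\lambda_\kappa(y)$ the value of $\kappa(y)$ in the model.

For sufficiency, fix $y_0\in N_Y$. The vector $z=\big(\log(p_\lambda(y\mid c)/p_\lambda(y_0\mid c))\big)_{y,c}$ is a linear function of $\log\lambda$. Let $\mathcal L$ be its image and choose a linear right inverse. For $z$ in the unit ball of $\mathcal L$ around the target, Lemma E gives a family of models whose log-odds are within distance one of $z$. By necessity, these log-odds lie in $\mathcal L$. Lemma B gives a model with the target log-odds. Since $\Omega_Y=N_Y$, it has the target distributions. ∎

### B.3. Several Outcome Variables

**Proof of Theorem 4, necessity.** Put $k=|\mathbf Y|$ and $\eta=4^{-k-1}$. Fix named values $\mathbf v$ for all outside variables, and let $c_0=\mathrm{do}(\mathbf v)$. Define
$$c_Z=\mathrm{do}(\mathbf v\setminus z)\quad\text{for an outside parent }Z,$$
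$$c^Z=(\mathrm{do}(\mathbf v\setminus z),z)\quad\text{for an outside child or sibling }Z.$$
None of these contexts is equivalent to $c_0$: a model in which only the relevant edge between $Z$ and $\mathbf Y$ carries dependence separates them. If $\mathbf Y$ is free, there is thus a model with $P(\mathbf y\mid c_0)=1/2$ in which all $P(\mathbf y\mid c_Z)$ and $P(\mathbf y\mid c^Z)$ exceed $1-\eta$.

In this model, let $E_V$ be the event that the structural function of $V$ returns its value in $(\mathbf y,\mathbf v)$ when its parents are set to theirs. It depends only on the exogenous variables read by $V$. Write $E_{\mathbf S}=\bigcap_{V\in\mathbf S}E_V$, and let $\mathbf J$ be the random set of $Y\in\mathbf Y$ for which $E_Y$ fails. Then $P(\mathbf J=\emptyset)=P(\mathbf y\mid c_0)=1/2$.

Group the exogenous variables by their set of readers in $\mathbf Y$, which gives at most $2^k$ independent blocks. Draw two independent copies of all blocks, and pass from the first copy to the second one block at a time. With probability $1/4$, the set $\mathbf J$ starts empty and ends nonempty. When it first becomes nonempty, its members all read the block just replaced, so it is a clique. Each intermediate configuration has the original law. A union bound over steps and cliques gives a clique $\mathbf K$ with
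$$P(\mathbf J=\mathbf K)\ge\eta.$$
We show that $\mathbf K$ is a hub.

Suppose an outside parent $Z$ is not a parent of some $Y\in\mathbf K$. Under $c_Z$, the event $\mathbf Y=\mathbf y$ implies $E_Y$. So $P(\mathbf y\mid c_Z)\le P(E_Y)\le1-\eta$, a contradiction.

Suppose (H2) fails at $Z$. Then $\mathbf K\cap\mathbf A_Z=\emptyset$, and some $Y\in\mathbf K$ has no sibling in $\mathbf D_Z$. Put $\mathbf R=\mathbf A_Z\setminus\mathbf D_Z$. Under $\mathrm{do}(\mathbf v\setminus z)$, the event $E_{\mathbf A_Z}$ implies $Z=z$, and the event $(\mathbf Y,Z)=(\mathbf y,z)$ implies $E_{\mathbf A_Z}\cap E_Y$. No bidirected edge joins $\mathbf D_Z$ to $\mathbf R\cup\{Y\}$, so $E_{\mathbf D_Z}$ is independent of the pair $(E_{\mathbf R},E_Y)$. Therefore
$$P(\mathbf y\mid c^Z)\le\frac{P(E_{\mathbf A_Z}\cap E_Y)}{P(E_{\mathbf A_Z})}=P(E_Y\mid E_{\mathbf R})\le1-\eta.$$
The last step holds because $\mathbf R\subseteq\mathbf Y\setminus\mathbf K$, so $\mathbf J=\mathbf K$ implies that $E_{\mathbf R}$ holds and $E_Y$ fails. This is again a contradiction. ∎

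**Proof of Theorem 4, sufficiency.** Let $\mathbf K$ be a hub. We merge $\mathbf Y$ into one variable, and then simulate the construction of Lemma E inside $\mathcal G$.

*First step: merging.* Split the outside children and siblings of $\mathbf Y$ into the set $\mathbf C$ of those $Z$ with $\mathbf K\cap\mathbf A_Z\ne\emptyset$ and the set $\mathbf Q$ of the others. Form $\mathcal G^*$ by replacing $\mathbf Y$ with a vertex $Y^*$. Its parents are the outside parents of $\mathbf Y$, its children are $\mathbf C$, and its siblings are $\mathbf Q$. By (H1), a directed cycle through $Y^*$ would give one through a member of $\mathbf K$. So $\mathcal G^*$ is acyclic.

Fix a context. In both graphs, the outside part of the support consists of the ancestors, in $\mathcal G-(\mathbf X\cup\mathbf Y)$, of $\mathbf W$ and of the unintervened outside parents. The outside part of $\mathbf T$ consists of the vertices joined, by links within that part, to a child, a sibling or an unassigned parent of the outcome. So Lemma 2 produces the same reduced context in both graphs. A consistent labelling $p$ for $\mathbf y$ in $\mathcal G$ is therefore a function of the signature in $\mathcal G^*$.

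Let $p$ range over a small closed ball around the target, in the space of real functions on the components with outcome $\mathbf y$ in $\mathcal G$. On $\mathcal G^*$, define $\lambda$ as for (4), with distinguished value $y^*$. Define $\mathcal M_\lambda$ and $\mu_h$ as in Lemma E. Since $f_{Y^*}\equiv1$ in $\mathcal M_\lambda$, its latent variables at $Y^*$ can be treated as private noise of the siblings.

*Second step: decoders.* For $\mathbf H\subseteq\mathbf Q$, obtain $\mathcal G^*_{\mathbf H}$ from $\mathcal G^*$ by deleting the directed edges out of $Y^*$ and the edges $Y^*\leftrightarrow Z$ with $Z\notin\mathbf H$. For a context $c$, put
$$\mathbf H(c)=\mathbf Q\cap\mathrm{Anc}(\mathbf W,\mathcal G-(\mathbf X\cup\mathbf Y)).$$
If $Z\in\mathbf Q\setminus\mathbf H(c)$ lies in the support, it has a directed path of links to $Y^*$. So deleting $Y^*\leftrightarrow Z$ disconnects nothing, and $c$ has the same head in $\mathcal G^*_{\mathbf H(c)}$ as in $\mathcal G^*$.

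Apply Lemma D to each $\mathcal G^*_{\mathbf H}$, whose heads are also heads of $\mathcal G^*$. Let $d_{\mathbf H}$ be the resulting functions and $\mathcal M_\circ$ the product of the resulting models. Then $\mathbb P_c(d_{\mathbf H(c)}\ne h(c))\le\varepsilon$. Let $U_Z$ be the uniform latent variable of $\mathcal M_\circ$ on $Y^*\leftrightarrow Z$.

*Third step: a weighted model on $\mathcal G$.* The aim is for $Z\in\mathbf Q$ to share $U_Z$ with all of $\mathbf K$ whenever $Z\in\mathbf H(c)$. Fix $\rho\in(0,1)$.

- **Tokens.** For $Z\in\mathbf Q$, place an independent latent *$Z$-token* on each bidirected edge with one end in $\mathbf D_Z$ and the other in $\mathbf D_Z\cup\mathbf K$. It is blank with probability $1-\rho$, and otherwise has the law of $U_Z$. By (H2), $Z$ and each member of $\mathbf K$ see at least one $Z$-token. Let $F_Z$ be the event that all $Z$-tokens are equal and not blank.

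- **Alarms.** Each vertex of $\mathbf A_Z\setminus\{Z\}$ carries a $Z$-alarm. It is on if the vertex sees two different $Z$-tokens or has a parent whose $Z$-alarm is on. The set $\mathbf D_Z$ is connected and meets every token edge, and all alarms propagate to the parents of $Z$. So $Z$ can tell from its inputs whether $F_Z$ holds.

- **Messages.** The clique $\mathbf K$ shares independent latent variables $\xi_h\sim\mu_h$, one per head. Each member reads one fixed $Z$-token for each $Z\in\mathbf Q$, and lets $\mathbf H$ be the set of $Z$ whose token is not blank. It evaluates $h=d_{\mathbf H}$ on these tokens and on the outside parents, which it sees by (H1). Its message is $\xi_h$. Every other descendant of $\mathbf K$ in $\mathcal G[\mathbf Y]$ copies the message of one fixed parent that is such a descendant. The remaining members of $\mathbf Y$ have the constant message $y^*$.

- **Values of $\mathbf Y$.** A value of $Y\in\mathbf Y$ consists of its message and its alarms. All these values are ordinary. The named value is the one with message $y^*$ and no alarm on.

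- **Outside variables.** These use the weights of $\mathcal M_\circ\otimes\mathcal M_\lambda$. A vertex of $\mathbf C$ reads $Y^*$ from the message of one fixed parent that descends from $\mathbf K$ in $\mathcal G[\mathbf Y]$. A vertex $Z\in\mathbf Q$ reads $U_Z$ from one fixed token, or from a private uniform draw if that token is blank.

- **Flags.** Each outside variable $V$ computes a bit $g_V$. It is zero if $V\in\mathbf Q$ and $F_V$ fails, or if an outside parent has an ordinary value with flag zero. Otherwise it is one. Ordinary values of $V$ carry $g_V$ as an extra coordinate, the flag. The weights of its named values are multiplied by $g_V$.

*Fourth step: evaluation.* In context $c$, the flags multiply the integrand of (1) by $\prod_{V\in\mathbf W}g_V$. This is the indicator of $F=\bigcap_{Z\in\mathbf H(c)}F_Z$, an event of positive probability. Given $F$, the common token values for $Z\in\mathbf H(c)$ are independent and uniform. All other tokens are blank with conditional probability $1-O(\rho)$.

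When they are blank, no alarm is on, and all members of $\mathbf K$ evaluate $d_{\mathbf H(c)}$ on the same inputs. They thus send a common message $j$, and $\mathbf Y=\mathbf y$ exactly when $j=y^*$. The outside variables behave as in $\mathcal M_\circ\otimes\mathcal M_\lambda$ with $Y^*=j$. So the conditional total weight of message $j$ is the right side of (3), with $y=j$ and $d=d_{\mathbf H(c)}$.

The integrand is bounded uniformly in $\rho$ and $p$, and the probability of $F$ cancels from the ratio below. As in Lemma E, it follows that, uniformly in $p$,
$$\lim_{\rho\to0}\frac{q(\mathbf y,\mathbf w\mid \mathrm{do}(\mathbf x))}{q(\mathbf w\mid \mathrm{do}(\mathbf x))}=p_\lambda(y^*\mid c)+O(\varepsilon).$$
Choose successively $L$ large, $\varepsilon$ small, $\rho$ small, and $\delta$ small in Lemma A. By (4), we obtain a family of models on $\mathcal G$ whose labellings are uniformly as close to $p$ as we wish. They are consistent by soundness, so Lemma B gives one equal to the target. ∎

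## C. Proofs of the Results of Section 5

**Proof of Corollary 1.** Components with outcome $y$ correspond to signatures, so the condition is necessary. If it holds, extend the labelling arbitrarily to the other components and apply Theorem 2. This proves the first two claims.

By Theorem 4, freeness is in NP, with a hub as certificate. For hardness, take a CNF formula with at least one clause and no empty clause. Let $\mathbf Y$ be its literals, any two of which are siblings unless they are complementary. For each clause, add an outside vertex $Z$ whose parents are the literals of that clause. There are no outside parents, and $\mathbf D_Z=\{Z\}$ has no siblings. A hub is thus a set of pairwise noncomplementary literals that meets every clause. Such a set exists if and only if the formula is satisfiable. ∎

**Proof of Corollary 2.** Let $\Sigma$ index the components, with representative contexts $c_s$. Since $Y$ is childless, Theorem 3 with $N_Y=\Sigma$ gives a model in which the matrix $\Gamma=(P(Y=s'\mid c_s))_{s,s'}$ is invertible. By its construction, every $V\ne Y$ has an unnamed value. Call its kernels $f^1_V$.

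On the same state spaces, take positive kernels $f^0_V$ that ignore their inputs and have the prescribed probabilities. For the kernels $(1-t)f^0_V+tf^1_V$, the determinant of $\Gamma_t$ is a rational function of $t$ that is nonzero at $t=1$. It is therefore nonzero for all sufficiently small $t>0$. As $t\to0$, the marginals tend to the prescribed ones.

Let $r\in\mathbb R^\Sigma$ represent the ranking. Replace $Y$ by a binary variable that equals $y$ with probability $\tfrac12+\tau(\Gamma_t^{-1}r)_{s'}$ when the old value is $s'$, where $\tau>0$ is small. As $Y$ is childless, this is still a model. It satisfies $P(y\mid c_s)=\tfrac12+\tau r_s$ for all $s$. ∎
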